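\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\OO}{\boldsymbol{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Two Agents and One Bit Suffice:\\ Exact Mapping of Unknown Environments from Encounters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for mapping an unknown environment from the encounters of mobile agents require the number of agents and the density of static landmarks to grow without bound. We prove that two agents and no landmarks suffice. Two independent reflecting Brownian agents move in a bounded Lipschitz domain in the plane or in space. At regular intervals one bit is recorded, stating whether they are within a fixed detection radius of each other. We show that the law of this binary sequence determines the domain up to congruence, for every domain and every radius smaller than its diameter. Neither the number of agents nor the condition on the radius can be improved. The same conclusion holds for stop-and-go correlated random walkers that report when they are moving. For Brownian agents we also construct an estimator that converges almost surely from a single record, recovers geodesic distances and persistence diagrams, and eventually has the correct homotopy type.
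\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} insect carrying a small radio can enter a collapsed building, but it cannot tell where it is. It can tell when another such insect is nearby. Dirafzoon, Bozkurt and Lobaton \cite{DBL} proposed to map the free space from these \emph{encounters} alone, following \cite{Walker,DL}. They join encounter events into a weighted graph and approximate geodesic distances by shortest paths. Their analysis assumes sampling conditions that describe the limit of infinitely many agents, and their error bounds for the map contain the spacing between static landmarks. For a fixed team these bounds do not tend to zero, however long the agents explore. This leaves open how much of the environment the encounters of a fixed team determine.

Other approaches to topological mapping use more informative observations, such as visible landmarks \cite{GLDS} or the trajectory of a diffusion \cite{Guillaume}. With weak observations, uniqueness often fails. A robot with only local sensing cannot distinguish an environment from its covering spaces \cite{KWL}. The return times of a random walk do not determine a graph \cite{BKLRT}, and positive results for graphs use a suitable set of observed vertices \cite{BILL} or a growing number of vertex colours \cite{Nguyen}. A planar domain is determined neither by its Laplace spectrum \cite{GWW} nor by the law of the distance between two uniform random points \cite{MC}. By the last result, the encounter probability of two agents does not determine the environment even if it is known for every detection radius.

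In this paper we show that the \emph{time correlations} of the encounters of two agents, at a single radius, determine the environment completely. Theorem~\ref{thm:main} states that two Lipschitz domains in $\R^2$ or $\R^3$, of diameter greater than the radius, are congruent whenever the encounter bits of two Brownian agents have the same law in both. No smoothness, convexity, genericity or topological assumption is made, and the radius need not be small. Theorem~\ref{thm:crw} transfers this result to the stop-and-go correlated random walk used in \cite{DBL}, for agents that move independently. Theorem~\ref{thm:est} gives a consistent estimator of geometry and topology from one Brownian record. To our knowledge, exact recovery from encounters was not previously known for any bounded number of agents.

The closest mathematical precedent is the boundary control method, and particularly Belishev's wave spectrum \cite{Belishev}, which recovers a generic manifold from a unitary invariant of its Laplacian. We borrow from it the use of waves to turn operator data into distance functions. Here this yields only a quotient of the configuration space of the two agents. Most of our work lies in showing that the quotient always determines the environment. For this we use the structure theory of submetries of Kapovitch and Lytchak \cite{KL}.

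Section~\ref{sec:bg} collects the results that we quote. Section~\ref{sec:problem} defines the models, and Section~\ref{sec:method} outlines the argument. The uniqueness theorems are proved in Section~\ref{sec:geom} and the estimator is analyzed in Section~\ref{sec:top}. Section~\ref{sec:concl} discusses what remains open.

\section{Mathematical Background}\label{sec:bg}

\subsection{Lipschitz Domains}

An \emph{environment} is the closure $N$ of a bounded connected open set $N^\circ\subset\R^D$ with Lipschitz boundary. We write $d$ for its geodesic distance and $d_E=d(\cdot,E)$. The symbols $\dist$ and $\diam$ refer to Euclidean distance. Congruences may reverse orientation.

We use the following standard facts; see \cite{HP} for background. Lipschitz regularity is equivalent to the uniform cone property, so a product of environments is an environment. The metric $d$ is comparable to the Euclidean metric and is realized by shortest paths. Between interior points it is also the infimum of the lengths of polygonal paths in $N^\circ$. The boundary has a tangent plane almost everywhere, and its $\eta$-neighborhood has volume $O(\eta)$. Smooth functions on $\R^D$ are dense in $H^1(N^\circ)$. The Neumann Laplacian $L=-\Delta$ has a spectral gap.

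\subsection{Wave Propagation}

We need two properties of the wave equation.

\begin{itemize}
\item[(W1)] The function $\cos(s\sqrt L)f$ is supported within geodesic distance $|s|$ of the support of $f$ \cite{Sikora}.
\item[(W2)] Let a distributional solution of the wave equation in $N^\circ\times\R$ vanish near $\{z\}\times(-t,t)$. If $\ell=|p-z|<\min(t,\dist(z,\partial N))$, then it vanishes near $\{p\}\times(-t+\ell,t-\ell)$.
\end{itemize}

The second is the Holmgren--John theorem \cite[Thm.~8.6.8]{Hormander}, applied to a truncated double cone and a thin neighborhood of its axis.

\subsection{Submetries}

A \emph{submetry} is a map between metric spaces that sends each ball onto the ball of the same radius about the image of its center. A \emph{local submetry} does so locally, for small balls. Suppose that a space is partitioned into compact classes and that the distance to each class is constant on every other class. Then the classes form a metric space and the projection is a submetry.

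Let $O\subset\R^D$ be open and connected, and let $P:O\to Y$ be a surjective local submetry. Kapovitch and Lytchak \cite{KL} prove the following.

\begin{itemize}
\item[(K1)] With its length metric, $Y$ is locally an Alexandrov space of some dimension $m\le D$ (Prop.~3.1). In particular, if $m=1$ then $Y$ is an interval or a circle \cite{BGP}.
\item[(K2)] Every fiber has positive reach (Thm.~1.1). Thus the nearest-point projection to a compact fiber is defined and Lipschitz near it.
\item[(K3)] The \emph{regular points} of $Y$ form an open, dense and convex, hence connected, subset. This subset is a Riemannian $m$-manifold with a locally Lipschitz metric, and over it $P$ is a $C^{1,1}$ Riemannian submersion (Thms.~1.2 and 10.5).
\item[(K4)] For each regular point there is $\varepsilon>0$ such that every shortest path of length less than $\varepsilon$, starting within $\varepsilon$ of that point, extends to a shortest path of length $\varepsilon$ (Thm.~1.3, Lemma~10.1 and Thm.~11.1; see also \cite{Lytchak}).
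\end{itemize}

\section{Problem Formulation}\label{sec:problem}

Two agents move independently in an unknown environment $M=\overline\Omega\subset\R^n$, $n\ge2$, from independent uniform starting points. We put $\rho(u)=\dist(u,\partial\Omega)$.

\subsection{Motion Models}

\emph{Brownian motion:} Each agent performs normally reflecting Brownian motion with generator $\Delta$.

\emph{Stop-and-go motion:} As in \cite{DBL}, each agent alternates between a static mode and a correlated random walk (CRW). It starts at rest, and the durations of the modes are independent exponential variables with fixed rates. Each CRW spell begins with a fresh uniform heading. The agent then moves at unit speed and draws a new uniform heading at the times of a Poisson process of fixed rate. Let $A_t$ be the transition operator of the position over a spell of duration $t$. The behavior at the walls is subject only to the following condition.

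\begin{assumption}[Reversible Walls]\label{as:wall}
The speed never exceeds one, and $A_t$ is symmetric on $L^2(\Omega)$.
\end{assumption}

For example, the agent may reverse its heading at a wall. This motion preserves the uniform measure on positions and headings, and flipping the heading reverses time, so the assumption holds in every environment.

\subsection{Sensing}

Agents at $x$ and $y$ are in \emph{contact} when $|x-y|<r$, where $r>0$ is fixed. For Brownian agents we fix a sampling period $\tau>0$. The \emph{record} is the sequence $Z_0,Z_1,\dots$, where $Z_k$ is the indicator of contact at time $k\tau$. For stop-and-go agents the record consists of the contact indicator and the two modes, as functions of time. The agents of \cite{DBL} also report their modes.

We describe a configuration by
\[
u=\frac{x+y}{2},\qquad w=\frac{x-y}{2}.
\]
The configuration space is the environment $N=\{(u,w):u\pm w\in M\}\subset\R^{2n}$, with metric $|du|^2+|dw|^2$. Contact means $|w|<a$, where $a=r/2$. A segment in $N$ is \emph{radial} if $u$ and the direction of $w$ are constant along it.

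Give $N$ its uniform probability measure, and let $L$ be its Neumann Laplacian. Over one sampling period the Brownian pair has transition operator $T=e^{-\tau L/2}$. Let $\Pi_1$ be multiplication by the indicator of $\{|w|<a\}$, and let $\Pi_0=I-\Pi_1$. A binary word $\omega=\omega_0\cdots\omega_k$ has probability
\begin{equation}\label{eq:word}
p_M(\omega)=\langle 1,\Pi_{\omega_0}T\Pi_{\omega_1}\cdots T\Pi_{\omega_k}1\rangle .
\end{equation}

\subsection{Objective}

By the ergodic theorem, $p_M(\omega)$ is almost surely the frequency of $\omega$ in a single infinite record. We ask whether these frequencies determine $M$ up to congruence. The condition $r<\diam M$ is necessary, since otherwise all bits are almost surely equal to one.

\section{Methodology}\label{sec:method}

We compare two environments whose records have the same law, in three stages.

\emph{From probabilities to distances:} Equality of the laws gives an operator that intertwines the two diffusions and the two contact sets. Wave propagation converts it into an equivalence relation on the two configuration spaces. Any move from a configuration can be answered, from any equivalent configuration, by a move that is no longer and preserves equivalence. This is a metric version of bisimulation \cite{KWL}.

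\emph{Detection of the walls:} A shortest path cannot be prolonged after it runs transversally into a wall. We use this to show that the relation preserves both the boundary and the separation of the agents.

\emph{Rigidity:} The relation need not come from a congruence. In a rectangle, for instance, exchanging only the first coordinates of the two agents preserves the record. Its classes may also have positive dimension, as for a disc. We show that the midpoint $u$ can be moved while the displacement $w$ is held fixed, so that $w$ acts as a compass. For a suitable $w$ the resulting relation on midpoints has finite classes, and this yields a congruence. The only exceptions are balls and spherical shells in $\R^3$, which we recognize directly.

\section{Geometric Identification and Analysis}\label{sec:geom}

Through Theorem~\ref{thm:main} we assume that $p_M=p_{M'}$ and $r<\diam M$. We work on the disjoint unions $\NN=N\sqcup N'$ and $\OO=\Omega\sqcup\Omega'$, with infinite distance between the components. Operators and functions are defined componentwise.

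\subsection{From the Record to an Equivalence Relation}

The first lemma is the controllability principle of the boundary control method \cite{Belishev}.

\begin{lemma}\label{lem:wave}
Let $E\subset\NN$ be relatively open, and let $E^t=\{d_E<t\}$ for $t>0$. Then $L^2(E^t)$ is the closed span of the functions $\cos(s\sqrt L)f$ with $f\in L^2(E)$ and $|s|<t$.
\end{lemma}

\begin{IEEEproof}
The span lies in $L^2(E^t)$ by (W1). If $g$ is orthogonal to the span, then the wave $v(s)=\cos(s\sqrt L)g$ vanishes on $E$ for $|s|<t$. Every $p\in E^t\cap\NN^\circ$ is joined to $E\cap\NN^\circ$ by a polygonal path in $\NN^\circ$ of length less than $t$. Applying (W2) in small steps along this path shows that $v$ vanishes near $(p,0)$. Since $v$ is continuous in $s$ with values in $L^2$, we get $g=0$ on $E^t$.
\end{IEEEproof}

\begin{lemma}\label{lem:rel}
There is a closed equivalence relation $\sim$ on $\NN$ such that:
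\begin{itemize}
\item[(R1)] every class meets both $N$ and $N'$;
\item[(R2)] if $z\sim z'$ and $p$ lies in the component of $z$, then some $p'\sim p$ satisfies $d(z',p')\le d(z,p)$;
\item[(R3)] the geodesic distances to $\{|w|<a\}$ and to $\{|w|>a\}$ are finite and constant on classes.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We begin with the linear algebra familiar from hidden Markov chains \cite{BK}. For a polynomial $A$ in the noncommuting self-adjoint operators $T$ and $\Pi_1$, the numbers \eqref{eq:word} determine
\[
\|A1_N\|^2=\langle1_N,A^*A1_N\rangle .
\]
Hence $A1_N\mapsto A1_{N'}$ extends to an isometry between closed subspaces $H\subset L^2(N)$ and $H'\subset L^2(N')$. Both subspaces reduce $T$ and $\Pi_1$. Define $W$ on $L^2(\NN)$ to be this isometry on $H$, its inverse on $H'$, and zero on $(H\oplus H')^\perp$. Then $W$ is self-adjoint, exchanges $1_N$ and $1_{N'}$, and commutes with $T$ and $\Pi_1$. By the spectral theorem it also commutes with $\cos(s\sqrt L)$.

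Call a nonempty relatively open set $E$ \emph{admissible} if multiplication by $1_E$ commutes with $W$. In that case
\[
\langle1_N,1_E1_N\rangle=\langle W1_{N'},1_E1_N\rangle=\langle1_{N'},1_E1_{N'}\rangle ,
\]
so $E$ meets both components. By Lemma~\ref{lem:wave}, $W$ preserves $L^2(E^t)$. As $W$ is self-adjoint, $E^t$ is admissible. Therefore
\[
d_E=\int_0^\infty(1-1_{E^t})\,dt
\]
belongs to the closed algebra $\mathcal A$ of continuous real functions on $\NN$ that commute with $W$.

Declare $z\sim z'$ if $f(z)=f(z')$ for all $f\in\mathcal A$. Both sets in (R3) are admissible, because $\{|w|=a\}$ is null. This proves (R3). Since $\mathcal A$ is separable, each class $F$ is the zero set of some nonnegative $f\in\mathcal A$. The sets $E_\varepsilon=\{f<\varepsilon\}$ are admissible by the spectral theorem. Let $\varepsilon\to0$. By compactness, $F$ meets both components and $d_F=\lim d_{E_\varepsilon}$. Thus $d_F$ is constant on classes, which is (R2).
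\end{IEEEproof}

We call a function \emph{basic} if it is constant on classes, and a set \emph{saturated} if it is a union of classes. By (R2), the distance to a saturated set is basic. The classes form a compact metric space $Q$, they vary continuously in the Hausdorff distance, and the projection $\pi$ is a submetry from each of $N$ and $N'$ onto $Q$.

Repeated use of (R2) and the Arzel\`a--Ascoli theorem give path lifting. If $\gamma$ is a $1$-Lipschitz path and $z'\sim\gamma(0)$, then there is a $1$-Lipschitz path $\gamma'$ starting at $z'$ with $\gamma'(t)\sim\gamma(t)$ for all $t$. Paths in $Q$ lift in the same way.

\subsection{Detection of the Walls}

A segment $[p,b]$ in an environment $N$ is a \emph{dead end} if $[p,b)\subset N^\circ$, the point $b$ lies on $\partial N$, and $\partial N$ has a tangent plane at $b$ that does not contain the segment.

\begin{lemma}\label{lem:dead}
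Let $N\subset\R^D$ be an environment.
\begin{itemize}
\item[(a)] A dead end cannot be prolonged beyond $b$ as a shortest path.
\item[(b)] Let $F\subset N^\circ$ be compact and nonempty, and let $B$ be a ball disjoint from $N$. For almost every $p\in B$, the segment to $p$ from its Euclidean nearest point in $F$ begins with a dead end.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that $\gamma$ is a unit-speed shortest path with $\gamma(-t)=b-tv$ for small $t\ge0$. Here $v\cdot\nu>0$, where $\nu$ is the outer normal at $b$. Within distance $t$ of $b$, geodesic and Euclidean distances differ by $o(t)$. Indeed, after two such points are moved inward by $o(t)$ along the axis of a boundary chart, the segment between them lies in $N$. Hence
\[
2t\le|\gamma(t)-b+tv|+o(t).
\]
Since $|\gamma(t)-b|\le t$, this forces $\gamma(t)=b+tv+o(t)$. That point lies outside $N$ for small $t$.

(b) We use a modulus argument in the manner of Fuglede \cite{Fuglede}. Almost every $p$ has a unique nearest point $p_0\in F$. Put $p_\lambda=p_0+\lambda(p-p_0)$, and choose $\lambda_0>0$ such that $p_\lambda\in N^\circ$ for all $p\in B$ and $\lambda\le2\lambda_0$. Nearest points satisfy $(p-q)\cdot(p_0-q_0)\ge0$, so $|p_\lambda-q_\lambda|\ge\lambda|p-q|$. Thus, for Borel $g\ge0$,
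\begin{equation}\label{eq:mod}
\int_B\int_{\lambda_0}^1g(p_\lambda)\,d\lambda\,dp\le\lambda_0^{-D}\int_{\R^D}g .
\end{equation}

First cover the boundary points without a tangent plane by balls $B(b_i,h_i)$ with $\sum h_i^{D-1}<\eta$, and take $g=\sum h_i^{-1}1_{B(b_i,2h_i)}$. The right side of \eqref{eq:mod} is $O(\eta)$. For small $\eta$, the inner integral is bounded below by a positive constant whenever the segment meets such a point. So almost no segment does.

Next let $g$ be $\eta^{-1}$ times the indicator of the $\eta$-neighborhood of $\partial N$. The right side stays bounded as $\eta\to0$. The inner integral tends to infinity for every segment that meets $\partial N$ tangentially. By Fatou's lemma, almost no segment does. Every segment meets $\partial N$, so (b) follows.
\end{IEEEproof}

For $c>0$, let $\Sigma_c$ be the cylinder $\{|w|=c\}$ in $\R^{2n}$.

\begin{lemma}\label{lem:level}
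Suppose that the distances $d_-$ to $\{|w|<c\}$ and $d_+$ to $\{|w|>c\}$ are basic. Then $\Sigma_c\cap\NN^\circ$ is saturated.
\end{lemma}

\begin{IEEEproof}
Let $z\in\Sigma_c\cap\NN^\circ$ and $z'\sim z$. We write the proof for $z'\in N'$; the other case is identical. Since $d_\pm(z')=0$, the point $z'$ lies on $\Sigma_c$ and is approached by interior points from both sides of $\Sigma_c$. It has arbitrarily small neighborhoods that meet $N'^\circ$ in a connected set. So it is also approached by points of $\Sigma_c\cap N'^\circ$.

Choose $\varepsilon<c$ with $B(z,3\varepsilon)\subset\NN^\circ$. Let $O$ be a connected open neighborhood of $z'$ in $\Sigma_c$ such that $O\cap N'$ lies within geodesic distance less than $\varepsilon$ of $z'$.

\emph{Step 1: no radial segment of length less than $\varepsilon$ from a point $p'\in O\cap N'^\circ$ is a dead end.} By (R2), $p'\sim p$ for some $p\in B(z,\varepsilon)$, and $p\in\Sigma_c$ because $d_\pm(p)=0$. Along the outward radial segment of length $\varepsilon$ from $p$, the function $d_-$ grows at unit rate. Its lift from $p'$ is therefore a shortest path. Near $p'$ we have $d_-=\max(|w|-c,0)$, so the lift starts radially outward. It stays straight while it is in the interior, and Lemma~\ref{lem:dead}(a) applies. For the inward segment, use $d_+$.

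\emph{Step 2: no configuration in $O$ has one agent on $\partial\Omega'$ and the other in $\Omega'$.} Suppose that $x\in\partial\Omega'$ and $y\in\Omega'$ form such a configuration. After a small perturbation in $O$, the boundary has a tangent plane at $x$ that is transversal to $x-y$. Let $e=\pm(x-y)/2c$ point out of $\Omega'$ at $x$. For small $t>0$, the configurations
\[
(x-te+se,\;y-te-se),\qquad 0\le s\le t,
\]
form a radial dead end starting in $O\cap N'^\circ$. This contradicts Step 1.

\emph{Step 3: conclusion.} By Step 2, a path in $O$ that starts in $N'^\circ$ and keeps one agent fixed stays in $N'^\circ$. The vector fields on $\Sigma_c$ that move only one agent span the distribution $\{w\cdot du=0\}$. This is the standard contact distribution on $\R^n\times S^{n-1}$, so it is bracket generating. By the Chow--Rashevskii theorem \cite{Montgomery}, any two points of $O$ are joined by a finite chain of such paths. Hence $O\subset N'^\circ$.
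\end{IEEEproof}

\begin{lemma}\label{lem:sep}
The function $|w|$ is basic and the set $\NN^\circ$ is saturated.
\end{lemma}

\begin{IEEEproof}
Let $Q_{\rm reg}$ be the regular set of the local submetry $\pi:N^\circ\to\pi(N^\circ)$. It is open, connected and dense in $Q$. Write $F_q$ for the class over $q$. Let $G$ be the set of $q\in Q_{\rm reg}$ such that $F_q\subset\NN^\circ$ and $|w|$ is constant on every class near $F_q$. Then $G$ is open.

The connected set $N^\circ$ meets $\Sigma_a$, since $r<\diam M$. By (R3) and Lemma~\ref{lem:level}, some class therefore lies in $\Sigma_a\cap\NN^\circ$. Near that class $|w|=a+d_--d_+$, which is basic. So $G$ is nonempty.

To show that $G$ is closed in $Q_{\rm reg}$, let $q\in Q_{\rm reg}\cap\overline G$. Suppose first that $F_q$ contains a boundary point $b$. Take a small $\varepsilon$ as in (K4), and take $q_1\in G$ within $\varepsilon/2$ of $q$. In the component of $b$, apply Lemma~\ref{lem:dead}(b) to $F_{q_1}$ and to an exterior ball within $\varepsilon/2$ of $b$. We obtain a dead end of length less than $\varepsilon$ that starts on $F_{q_1}$ and realizes the distance to $F_{q_1}$. Its projection is a shortest path from $q_1$, which extends by (K4). Lifting the extension prolongs the dead end as a shortest path, which is impossible. Thus $F_q\subset\NN^\circ$.

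Now put $\eta=\dist(F_q,\partial\NN)$ and take $q_1\in G$ within $\eta/4$ of $q$. Let $z\sim z'$ lie within $\eta/4$ of $F_q$. A shortest path from $z$ to $F_{q_1}$ and its lift from $z'$ are both shortest paths contained in $\NN^\circ$, so both are straight. Along each of them $|w|^2$ is a quadratic polynomial in time. The two polynomials agree near the end on $F_{q_1}$, hence everywhere. So $|w|$ has the same value at $z$ and $z'$, and $q\in G$.

It follows that $G=Q_{\rm reg}$. By density and continuity of the classes, $|w|$ is basic. Lemma~\ref{lem:level} now shows that the class of any interior point with $w\ne0$ lies in $\NN^\circ$. If an interior point with $w=0$ were equivalent to a boundary point $b$, then by (R2) boundary points near $b$ with $w\ne0$ would be equivalent to interior points. We have just excluded this.
\end{IEEEproof}

\subsection{The Displacement as a Compass}

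On $\OO\times\R^n$, define $(u,w)\approx(u',w')$ to mean that $(u,\lambda w)\sim(u',\lambda w')$ for all small $\lambda\ge0$.

\begin{lemma}\label{lem:cone}
The equivalence relation $\approx$ is closed, and each class meets both components. It holds as soon as $(u,\lambda w)\sim(u',\lambda w')$ for one $\lambda>0$ with $\lambda|w|<\rho(u)$. If $(u,w)\approx(u',w')$, then:
\begin{itemize}
\item[(a)] $|w|=|w'|$ and $(u,0)\approx(u',0)$;
\item[(b)] $\min_\pm\rho(u\pm\lambda w)=\min_\pm\rho(u'\pm\lambda w')$ for small $\lambda\ge0$, and in particular $\rho(u)=\rho(u')$;
\item[(c)] the segment $[u-w,u+w]$ lies in $\OO$ if and only if $[u'-w',u'+w']$ does.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
A $1$-Lipschitz path along which $|w|$ changes at unit rate is radial. Since $|w|$ is basic, radial segments lift to radial segments. An equivalence $(u,\lambda w)\sim(u',\lambda w')$ with $\lambda>0$ therefore persists as $\lambda$ varies in $[0,\infty)$, for as long as $(u,\lambda w)$ stays in $\NN$. Together with (R1), the closedness of $\sim$ and the saturation of $\NN^\circ$, this gives every assertion except (b). For (b), note that $\partial\NN$ is saturated and that the distance from $(u,w)$ to it is $\min_\pm\rho(u\pm w)/\sqrt2$.
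\end{IEEEproof}

\begin{lemma}\label{lem:move}
Let $(u,w)\approx(u',w')$ and $v\in\R^n$.
\begin{itemize}
\item[(a)] If $|v|<\rho(u)$, then $(u+v,w)\approx(u'+v',w')$ for some $v'$ with $|v'|\le|v|$.
\item[(b)] We have $(u,w+v)\approx(u',w'+v')$ for some $v'$ with $|v'|\le|v|$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\Omega_1$ and $\Omega_2$ be the components containing $u$ and $u'$. Regard $\approx$ as a relatively closed subset $\mathcal R$ of the open set $\Omega_1\times\R^n\times\Omega_2\times\R^n\subset\R^{4n}$. Suppose that $z\in\mathcal R$ is a nearest point of $\mathcal R$ to some point $k$, and write $k-z=(\xi,\eta,\xi',\eta')$. We claim that
\begin{equation}\label{eq:normal}
|\xi|=|\xi'|,\qquad|\eta|=|\eta'| .
\end{equation}

Fix a small $\lambda>0$ and a unit vector $(\alpha,\beta)\in\R^{2n}$. Multiply both displacements in $z$ by $\lambda$, apply (R2) to the move $s(\alpha,\beta)$, and divide the displacements by $\lambda$ again. By Lemma~\ref{lem:cone}, for small $s>0$ we obtain
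\[
z_s=z+s(\alpha,\beta/\lambda,\alpha_s',\beta_s'/\lambda)\in\mathcal R,\qquad|(\alpha_s',\beta_s')|\le1 .
\]
Since $z$ is nearest to $k$, we have $(k-z)\cdot(z_s-z)\le|z_s-z|^2/2=O(s^2)$. Optimizing over $(\alpha,\beta)$ gives $|(\xi,\eta/\lambda)|\le|(\xi',\eta'/\lambda)|$. By symmetry, equality holds. Using two values of $\lambda$ gives \eqref{eq:normal}.

We finish by proximal aiming \cite[Ch.~4]{CLSW}. For (a), fix a large integer $j$ and start at $k_0=(u,w,u',w')$. Given $k_i$, let $z_i$ be a nearest point of $\mathcal R$. By \eqref{eq:normal} there is a vector $\kappa_i=(v,0,v_i',0)$ with $|v_i'|\le|v|$ and $(k_i-z_i)\cdot\kappa_i\le0$. Put $k_{i+1}=k_i+\kappa_i/j$. Then
\[
\dist(k_{i+1},\mathcal R)^2\le\dist(k_i,\mathcal R)^2+2|v|^2/j^2 .
\]
Thus $\dist(k_i,\mathcal R)^2\le2|v|^2/j$ for $i\le j$. Since $|v|<\rho(u)=\rho(u')$, these points stay in a fixed compact subset of the open set, so the nearest points exist when $j$ is large. Any limit point of the endpoints $k_j$ lies in $\mathcal R$ and proves (a). For (b), use $\kappa_i=(0,v,0,v_i')$.
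\end{IEEEproof}

For each $w\in\R^n$, choose $w'$ such that some point of $\Omega\times\{w\}$ is $\approx$-equivalent to some point of $\Omega'\times\{w'\}$. Restricting $\approx$ to these two slices defines a closed equivalence relation $\equiv_w$ on $\OO$, which refines $\equiv_0$. Its classes lie in level sets of $\rho$, so they are compact.

Apply Lemma~\ref{lem:move}(a) in small steps along polygonal paths. It shows that each class meets both $\Omega$ and $\Omega'$, and that the geodesic distance to a class is constant on classes. Thus $\Omega$ and $\Omega'$ map by submetries onto the same quotient $Y_w$. Let $m(w)\le n$ be its dimension. Since $\rho$ is not constant, $m(w)\ge1$.

\subsection{Rigidity}

The next lemma is a form of the fact that discrete submetries are orbifold coverings. Its induction over spheres follows an idea used by Lange \cite{Lange}.

\begin{lemma}\label{lem:rigid}
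If $m(w)=n$ for some $w$, then $M$ and $M'$ are congruent.
\end{lemma}

\begin{IEEEproof}
Write $\equiv$ for $\equiv_w$. We first show that the classes are finite. An infinite class $F$ contains two arbitrarily close points. By (K2), projecting the segment between them gives a nonconstant Lipschitz curve in $F$. This curve has a nonzero velocity at some point $x$. Every class near $F$ contains a point $p$ with $|p-x|=\dist(p,F)$, and $p-x$ is orthogonal to that velocity. So a nonempty open subset of $Y_w$ is a Lipschitz image of a subset of a hyperplane. This contradicts $m(w)=n$.

Next we prove a continuation property by induction on $k\ge1$. Consider the disjoint union of two Euclidean domains of dimension $k$, or of two unit spheres $S^k$. Let it carry a closed equivalence relation with finite classes that satisfies (R2) locally. Let $\gamma$ and $\gamma'$ be unit-speed geodesics, one in each space, with $\gamma(t)\equiv\gamma'(t)$ for $t$ in an interval $(t_0-\varepsilon,t_0]$. We claim that the equivalence persists slightly beyond $t_0$. By closedness, it then persists for as long as both geodesics are defined.

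Put $p=\gamma(t_0)$ and $p'=\gamma'(t_0)$. Near these points, the distance to their class is the distance to $p$ or to $p'$. Hence short segments radiating from $p$ or $p'$ lift to segments of the same kind. The relation
\[
v\equiv v'\iff\exp(sv)\equiv\exp(sv')
\]
on the two unit tangent spheres is therefore independent of the small number $s>0$. It is closed, and its classes are finite and meet both spheres. It satisfies (R2) locally, because the distance between two points at radius $s$ is an increasing function of their angle. It suffices to show that $v\equiv v'$ implies $-v\equiv-v'$, for $v$ at $p$ and $v'$ at $p'$.

If $k=1$, each sphere has two points, and this holds because every class meets both spheres. If $k\ge2$, lift a short great-circle arc from $v$ to a path from $v'$. The lift is a great-circle arc, since its distance from the finite class of $v$ grows at unit rate. By induction the two great circles remain equivalent, and at time $\pi$ they reach $-v$ and $-v'$. This proves the claim.

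By (K3), both projections to $Y_w$ are local isometries over a regular point. So there is a Euclidean isometry $g$ such that $g(x)\in\Omega'$ and $x\equiv g(x)$ for all $x$ near some $x_0\in\Omega$. Continuation along rays extends this to the ball $B(x_0,\rho(x_0))$, and a chain of balls extends it to $\Omega$. Hence $g(\Omega)\subset\Omega'$. The same argument applies to $g^{-1}$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
If $m(0)<n$, then $m(w)>m(0)$ for some $w$.
\end{lemma}

\begin{IEEEproof}
Suppose not. By (K3) and Baire's theorem, some $u_0\in\Omega$ lies over a regular point of $Y_w$ for every $w$ in a countable dense set containing $0$. Let $C$ be the component of $u_0$ in its $\equiv_0$-class. It is a compact $C^1$ manifold without boundary, of dimension $n-m(0)\ge1$.

For $w$ in the countable set, the $\equiv_w$-class of $u_0$ is a compact manifold without boundary of at least this dimension. It lies in the $\equiv_0$-class, so it contains $C$. By closedness, $(u,w)\approx(u_0,w)$ for all $u\in C$ and all $w\in\R^n$. Lemma~\ref{lem:cone}(c) now gives, for every convex set $S=-S$,
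\begin{equation}\label{eq:slide}
u_0+S\subset\Omega\quad\Longrightarrow\quad C+S\subset\Omega .
\end{equation}

Let $\theta$ be a unit tangent vector to $C$ at $u_0$. Let $S$ be the open ellipsoid centered at $0$ with semiaxis $\ell$ along $\theta$ and all other semiaxes equal to $\rho(u_0)/2$. Take $\ell$ maximal subject to $u_0+S\subset\Omega$. Then some $b\in\partial\Omega$ satisfies $b-u_0\in\partial S$. Since $|b-u_0|\ge\rho(u_0)$, this point is not on the equator $\partial S\cap\theta^\perp$, so $\theta$ is transversal to $\partial S$ there. Moving $u$ slightly along $C$ in one of the directions $\pm\theta$ gives $b\in u+S$. This contradicts \eqref{eq:slide}.
\end{IEEEproof}

\begin{lemma}\label{lem:shell}
If $n=3$ and $m(0)=1$, then $M$ and $M'$ are congruent balls or congruent spherical shells.
\end{lemma}

\begin{IEEEproof}
The function $\rho$ descends to a positive $1$-Lipschitz function on $Y_0$, and the sets $\{\rho\ge c\}$ are compact for $c>0$. Let $R$ be its maximum. From every point of $Y_0$ there is a path along which $\rho$ falls to zero at unit rate. By (K1), $Y_0$ is therefore $(0,R]$ or $(0,2R)$, and $\rho$ is the distance to the nearest open end.

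Lifting paths, we see that each point of $V=\{0<\rho<R\}\subset\OO$ lies on a segment along which $\rho$ grows at unit rate from $0$ to $R$. At that point, $\rho$ is touched from above and from below by the distance cones centered at the ends of the segment. Hence $\rho$ is locally $C^{1,1}$ on $V$, with $|\nabla\rho|=1$. By Rademacher's theorem and the coarea formula, we may choose $c\in(0,R)$ such that $\nabla\rho$ is differentiable at almost every point of the surface $\{\rho=c\}$. At such a point,
\[
\min_\pm\rho(u\pm\lambda w)=c-\lambda|\nabla\rho(u)\cdot w|+\frac{\lambda^2}{2}\nabla^2\rho(u)(w,w)+o(\lambda^2).
\]

Let $u\equiv_0u'$ be two such points, and let $w$ be a unit tangent vector to the surface at $u$. By Lemma~\ref{lem:move}(b), $(u,w)\approx(u',w')$ for some unit vector $w'$. By Lemma~\ref{lem:cone}(b) and the expansion, $w'$ is tangent at $u'$ and has the same normal curvature as $w$. The roles of $u$ and $u'$ can be exchanged, so their largest and smallest normal curvatures agree.

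The level $\{\rho=c\}$ consists of at most two compact classes. Each of its components thus has almost everywhere constant principal curvatures. Elliptic regularity for the constant mean curvature equation makes the component smooth, and so it is a round sphere. Since every class meets both domains, the same radii occur in $\Omega$ and in $\Omega'$.

Following the normal segments, we find that $V\cap\Omega$ is a finite disjoint union of open shells of thickness $R$, where an inner radius may be zero. This union is dense in $\Omega$. Each shell has one face in $\partial\Omega$ and one in $\{\rho=R\}$. Take one shell. If its second face is a point, its closure is a ball. Otherwise that face is a sphere in $\Omega$, approached from its other side by other shells. It is then covered by finitely many of their faces, so it equals one of them, and the two shells form a closed shell of thickness $2R$.

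In either case we have a ball or shell with interior in $\Omega$ and boundary in $\partial\Omega$. By connectedness it equals $M$. Its outer radius is $c$ plus the largest radius occurring in $\{\rho=c\}$, and it is a ball exactly when this outer radius is $R$. The same description, with the same numbers, applies to $M'$.
\end{IEEEproof}

These three lemmas cover all cases in dimensions two and three.

\begin{theorem}[Two Agents Determine the Environment]\label{thm:main}
Let $n\in\{2,3\}$, let $M,M'\subset\R^n$ be environments, and let $\tau>0$ and $0<r<\diam M$. The binary records of two Brownian agents in $M$ and in $M'$ have the same law if and only if $M$ and $M'$ are congruent.
\end{theorem}

\begin{IEEEproof}
Congruent environments give the same law. Conversely, suppose that the laws agree. If $m(0)\ge n-1$, then either $m(0)=n$ or Lemma~\ref{lem:gain} gives $m(w)=n$ for some $w$. In both cases Lemma~\ref{lem:rigid} applies. Since $m(0)\ge1$, the only remaining case is $n=3$ and $m(0)=1$, which is Lemma~\ref{lem:shell}.
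\end{IEEEproof}

In particular, the record distinguishes the isospectral drums of \cite{GWW} and the polygons of \cite{MC}. It determines the number, shapes and relative positions of all obstacles, including those much smaller than the detection radius.

\subsection{Correlated Random Walks}

Stop-and-go agents occasionally make many short hops in a row, and the record shows when they do. Such stretches approximate Brownian motion. Let
\[
\bar A_h=\frac1h\int_0^hA_t\,dt .
\]
Let $\zeta_h$ be the corresponding displacement in free space, and put $\sigma_h=\mathbb E|\zeta_h|^2/2n$. The law of $\zeta_h$ is rotation invariant and $|\zeta_h|\le h$. Also $\sigma_h\asymp h^2$ as $h\to0$, because a short spell rarely contains a turn. Write $L_\Omega$ for the Neumann Laplacian of $\Omega$.

\begin{lemma}\label{lem:hop}
Under Assumption~\ref{as:wall}, $\bar A_h^{\lfloor\tau/\sigma_h\rfloor}\to e^{-\tau L_\Omega}$ strongly as $h\to0$.
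\end{lemma}

\begin{IEEEproof}
By symmetry, the operator $L_h=(I-\bar A_h)/\sigma_h$ has quadratic form
\[
\mathcal E_h(f)=\frac1{2\sigma_h}\iint|f(x)-f(y)|^2\,\bar A_h(x,dy)\,dx .
\]
Where $\rho(x)>h$, the kernel is the law of $x+\zeta_h$. If $f$ is smooth on $\R^n$, the remaining boundary layer contributes $O(h)$. Taylor expansion then gives $\mathcal E_h(f)\to\int_\Omega|\nabla f|^2$.

Now let $f_h\to f$ weakly in $L^2(\Omega)$. Fix a compact set $K\subset\Omega$ and a mollifier $\chi$ of small support. For small $h$, Jensen's inequality gives
\[
\mathcal E_h(f_h)\ge\frac1{2\sigma_h}\,\mathbb E\int_K|\chi*f_h(x+\zeta_h)-\chi*f_h(x)|^2\,dx .
\]
Since $\chi*f_h\to\chi*f$ in $C^2$ near $K$, the right side tends to $\int_K|\nabla(\chi*f)|^2$. Shrinking $\chi$ and then enlarging $K$ yields $\liminf\mathcal E_h(f_h)\ge\int_\Omega|\nabla f|^2$, where the integral is infinite if $f\notin H^1(\Omega)$.

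Smooth functions are dense in $H^1(\Omega)$, so these two statements give Mosco convergence of the forms. Hence $L_h\to L_\Omega$ in the strong resolvent sense \cite{Mosco}. Finally, the function $(1-\sigma_h\lambda)^{\lfloor\tau/\sigma_h\rfloor}$ is bounded by one on the spectrum of $L_h$ and tends to $e^{-\tau\lambda}$ locally uniformly. The spectral measures of any fixed vector converge weakly and are therefore tight as $h\to0$. The assertion follows.
\end{IEEEproof}

\begin{theorem}[Stop-and-Go Agents]\label{thm:crw}
Let $n\in\{2,3\}$ and $0<r<\diam M$, and let Assumption~\ref{as:wall} hold in $M$ and $M'$, possibly with different wall rules. If the records of two stop-and-go agents in $M$ and in $M'$ have the same law, then $M$ and $M'$ are congruent. Moreover, a single infinite record almost surely determines its law.
\end{theorem}

\begin{IEEEproof}
With positive probability, the first $2k$ spells alternate between the two agents without overlap. On this event their durations $s_1,t_1,\dots,s_k,t_k$ have an everywhere positive density. Read the contact bit at time zero and after each pair of spells. Conditioning on the durations shows that the law of the record determines
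\[
\langle1,J_0(A_{s_1}\otimes A_{t_1})J_1\cdots(A_{s_k}\otimes A_{t_k})J_k1\rangle
\]
for almost all durations and all $J_i\in\{\Pi_0,\Pi_1,I\}$. Average each duration over $(0,h)$. Let $k$ be a fixed multiple of $\lfloor\tau/\sigma_h\rfloor$, and take $J_i=I$ unless $i$ is also a multiple of it. By Lemma~\ref{lem:hop}, letting $h\to0$ recovers every number \eqref{eq:word}. Theorem~\ref{thm:main} now gives the congruence.

For the last assertion, cut the record into cycles at the successive times when both agents come to be at rest. The positions at these times form a stationary Markov chain. Its transition operator is an average of contractions, in which $A_t\otimes I$ and $I\otimes A_t$ occur with positive density in $t$. By strict convexity of the $L^2$ norm, an invariant function is fixed by almost all of these. By Lemma~\ref{lem:hop} it is then fixed by $T$, so it is constant. Thus the chain is ergodic. Each cycle is generated from its starting positions and fresh randomness, so the sequence of cycles is stationary and ergodic too. Its empirical distributions converge to its law.
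\end{IEEEproof}

\section{Topological Inference}\label{sec:top}

We now estimate $M$ from a finite Brownian record, without any prior bound on its size, its topology or its Lipschitz constants.

\subsection{Stability Analysis}

An environment has the \emph{$\varepsilon$-cone property} if each $b\in\partial\Omega$ admits a unit vector $\xi$ with the following property. For every $y\in M\cap B(b,\varepsilon)$, the cone with vertex $y$, axis $\xi$, height $\varepsilon$ and half-angle $\varepsilon$ lies in $\Omega$, apart from its vertex. Let $\mathcal K_j$ be the family of environments in $B(0,j)$ that have the $1/j$-cone property and diameter at least $r+1/j$. These families increase, and they exhaust the environments of diameter greater than $r$.

By Chenais's compactness theorem \cite[Thm.~2.4.10]{HP}, every sequence in $\mathcal K_j$ has a subsequence whose interiors $\Omega_k$ converge to an open set $\Omega$ with the same cone property. The closures and the boundaries converge in Hausdorff distance, the indicators converge in $L^1$, and each compact subset of $\Omega$ eventually lies in $\Omega_k$.

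\begin{lemma}\label{lem:stab}
Let $M_k\in\mathcal K_j$ converge to $M$ in this sense.
\begin{itemize}
\item[(a)] For large $k$, $M_k$ is homotopy equivalent to $M$. In particular $M$ is connected, so $\mathcal K_j$ is compact. The geodesic metrics converge in Gromov--Hausdorff distance.
\item[(b)] For every word $\omega$, $p_{M_k}(\omega)\to p_M(\omega)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
It suffices to prove each assertion along a subsequence of any given subsequence.

(a) Put $\varepsilon=1/j$ and cover $\partial M$ by finitely many balls $B(b_i,\varepsilon/4)$ with $b_i\in\partial M$. Approximate $b_i$ by points of $\partial M_k$ whose cone axes converge to a vector $\xi_i$. In $B(b_i,\varepsilon/2)$, the axis $\xi_i$ then serves for cones of size $\varepsilon/2$ in $M$ and in all $M_k$ with $k$ large. Choose smooth functions $\phi_i\ge0$, supported in $B(b_i,\varepsilon/3)$, whose sum is one near $\partial M$. Let $\Phi_t$ be the flow of $\sum\phi_i\xi_i$.

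Up to an error $O(t^2)$, the point $\Phi_t(y)$ results from the successive moves $t\phi_i(y)\xi_i$. Near the boundary, making the longest of these moves last leaves a margin of order $t$ inside a cone. So for $t>0$ the flow maps $M$ into $\Omega$ and $M_k$ into $\Omega_k$.

Fix a small $t$. Since $\Phi_t(M)$ is a compact subset of $\Omega$, we have $\Phi_t(M)\subset M_k$ and $\Phi_t(M_k)\subset M$ for large $k$. Both compositions equal $\Phi_{2t}$, which is homotopic to the identity along flow lines of length $O(t)$. Also, $\Phi_t$ increases lengths by a factor of at most $1+O(t)$. This gives the homotopy equivalence and a bound $O(t)$ on the Gromov--Hausdorff distance.

(b) For $f\in L^2(B(0,j))$, put $g_k=(I+L_{\Omega_k})^{-1}(f|_{\Omega_k})$, and extend $g_k$ and its gradient by zero. Both are bounded in $L^2$. Testing against smooth functions shows that their weak limits are the corresponding solution $g$ on $\Omega$ and its gradient. The identity $\|g_k\|^2+\|\nabla g_k\|^2=\langle f,g_k\rangle$ makes the convergence strong. So the resolvents, extended by zero, converge strongly. The heat operators are a fixed continuous function of the resolvents, so they and their tensor squares also converge strongly. Now apply \eqref{eq:word}.
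\end{IEEEproof}

\subsection{Estimation from One Record}

For functions on nonempty binary words, put
\[
\|p-p'\|=\sum_\omega4^{-|\omega|}\,|p(\omega)-p'(\omega)| .
\]
Suppose that $2^i$ bits have been observed. For $|\omega|\le2^{i-1}$, let $\hat p_i(\omega)$ be the frequency of $\omega$ among the windows starting at the first $2^{i-1}$ positions. For longer words put $\hat p_i(\omega)=0$. Find the least $j$ for which some $K\in\mathcal K_j$ satisfies
\begin{equation}\label{eq:fit}
\|p_K-\hat p_i\|<2^{-i/4}.
\end{equation}
Let $\hat M_i$ be the first such $K$ in a fixed countable dense subset of $\mathcal K_j$. If there is no such $j$, let $\hat M_i$ be a fixed ball.

\begin{theorem}[Consistent Mapping]\label{thm:est}
Let $n\in\{2,3\}$, and let $M\subset\R^n$ be any environment with $\diam M>r$. Almost surely, as $i\to\infty$:
\begin{itemize}
\item[(a)] $\hat M_i\to M$ in Hausdorff distance modulo congruence;
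\item[(b)] the geodesic metrics converge in Gromov--Hausdorff distance, and their Vietoris--Rips persistence diagrams converge in bottleneck distance;
\item[(c)] $\hat M_i$ is homotopy equivalent to $M$, and so has the same Betti numbers, for all large $i$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By the spectral gap, the covariance between occurrences of a word in two disjoint windows decays exponentially with the gap between the windows. Hence $\operatorname{Var}\hat p_i(\omega)\le C_M|\omega|2^{-i}$. Summing over words gives $\mathbb E\|\hat p_i-p_M\|=O(2^{-i/2})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|\hat p_i-p_M\|<2^{-i/4}$ for all large $i$.

Let $j_0$ be the least index such that $\mathcal K_{j_0}$ contains a congruent copy of $M$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:stab}, $\|p_K-p_M\|$ is bounded away from zero on each $\mathcal K_j$ with $j<j_0$. So for large $i$ the rule \eqref{eq:fit} selects $j_0$, and $\|p_{\hat M_i}-p_M\|\to0$. Every subsequential limit of $\hat M_i$ in the compact family $\mathcal K_{j_0}$ therefore has the law $p_M$, and is congruent to $M$ by Theorem~\ref{thm:main}. This proves (a). Lemma~\ref{lem:stab}(a) gives (c) and the first part of (b). The bottleneck distance is at most twice the Gromov--Hausdorff distance \cite{CdSO}, which completes (b).
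\end{IEEEproof}

In Theorem~\ref{thm:est} only the observation time grows. The number of agents, the detection radius and the sampling period stay fixed.

\section{Conclusion and Future Work}\label{sec:concl}

The encounters of two agents determine any planar or spatial Lipschitz environment that is larger than their detection radius, and a single Brownian record suffices to estimate it consistently. Large swarms and dense landmarks may make mapping faster, but they are not needed to make it possible.

Our results give no rate of convergence, and the estimator of Section~\ref{sec:top} is an exhaustive search. The trade-off between the number of agents and the observation time remains to be determined. We also do not know whether Theorem~\ref{thm:crw} holds when the modes are not reported. Finally, Lemmas~\ref{lem:wave}--\ref{lem:gain} hold in every dimension $n\ge2$, but for $n\ge4$ they leave open the case $m(0)\le n-2$.

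\begin{thebibliography}{99}

\bibitem{DBL} A. Dirafzoon, A. Bozkurt, and E. Lobaton, ``Geometric learning and topological inference with biobotic networks: Convergence analysis,'' arXiv:1607.00051, 2016.

\bibitem{Walker} B. Walker, ``Using persistent homology to recover spatial information from encounter traces,'' in \emph{Proc. ACM MobiHoc}, 2008.

\bibitem{DL} A. Dirafzoon and E. Lobaton, ``Topological mapping of unknown environments using an unlocalized robotic swarm,'' in \emph{Proc. IEEE/RSJ IROS}, 2013.

\bibitem{GLDS} R. Ghrist, D. Lipsky, J. Derenick, and A. Speranzon, ``Topological landmark-based navigation and mapping,'' preprint, 2012.

\bibitem{Guillaume} T. Guillaume, ``Spectral-capacitary bounds for homological recovery from reflected Brownian trajectories,'' arXiv:2606.23025.

\bibitem{KWL} A. K\"ose, V. Weinstein, and S. M. LaValle, ``What a fool believes: Characterizing plausible environments from weak sensing histories,'' arXiv:2612.42372.

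\bibitem{BKLRT} I. Benjamini, G. Kozma, L. Lov\'asz, D. Romik, and G. Tardos, ``Waiting for a bat to fly by (in polynomial time),'' \emph{Combin. Probab. Comput.}, vol. 15, 2006.

\bibitem{BILL} E. Bl{\aa}sten, H. Isozaki, M. Lassas, and J. Lu, ``Inverse problems for discrete heat equations and random walks for a class of graphs,'' arXiv:2107.00494.

\bibitem{Nguyen} T.-M. Nguyen, ``Graph reconstruction from the colours observed along a random walk,'' arXiv:2612.09407.

\bibitem{GWW} C. Gordon, D. Webb, and S. Wolpert, ``Isospectral plane domains and surfaces via Riemannian orbifolds,'' \emph{Invent. Math.}, vol. 110, 1992.

\bibitem{MC} C. L. Mallows and J. M. C. Clark, ``Linear-intercept distributions do not characterize plane sets,'' \emph{J. Appl. Probab.}, vol. 7, 1970.

\bibitem{Belishev} M. I. Belishev, ``A unitary invariant of a semi-bounded operator in reconstruction of manifolds,'' \emph{J. Operator Theory}, vol. 69, pp. 299--326, 2013.

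\bibitem{KL} V. Kapovitch and A. Lytchak, ``The structure of submetries,'' \emph{Geom. Topol.}, vol. 26, 2022; arXiv:2007.01325.

\bibitem{HP} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}. European Mathematical Society, 2018.

\bibitem{Sikora} A. Sikora, ``Riesz transform, Gaussian bounds and the method of wave equation,'' \emph{Math. Z.}, vol. 247, 2004.

\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\bibitem{BGP} Yu. Burago, M. Gromov, and G. Perelman, ``A. D. Alexandrov spaces with curvature bounded below,'' \emph{Russian Math. Surveys}, vol. 47, 1992.

\bibitem{Lytchak} A. Lytchak, ``Some regularity of submetries,'' arXiv:2307.14284.

\bibitem{BK} D. Blackwell and L. Koopmans, ``On the identifiability problem for functions of finite Markov chains,'' \emph{Ann. Math. Statist.}, vol. 28, 1957.

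\bibitem{Fuglede} B. Fuglede, ``Extremal length and functional completion,'' \emph{Acta Math.}, vol. 98, 1957.

\bibitem{Montgomery} R. Montgomery, \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{Lange} C. Lange, ``Orbifolds from a metric viewpoint,'' arXiv:1801.03472.

\bibitem{Mosco} U. Mosco, ``Composite media and asymptotic Dirichlet forms,'' \emph{J. Funct. Anal.}, vol. 123, 1994.

\bibitem{CdSO} F. Chazal, V. de Silva, and S. Oudot, ``Persistence stability for geometric complexes,'' \emph{Geom. Dedicata}, vol. 173, 2014.

\end{thebibliography}

\end{document}
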